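# Sharp Dawson–Sankoff Bounds for Several Event Sequences: Four Bivariate Moments Make the Problem NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best lower bound, given some cross binomial moments, for the probability that at least one event occurs in each of $s$ event sequences. For one sequence and two moments it is the formula of Dawson and Sankoff. We prove that for two sequences and the moments $S_{11},S_{12},S_{21},S_{22}$, with the data written in binary, exact computation of the bound is NP-hard. Thus no comparable formula exists unless P = NP. For the first three of these moments we give the sharp bound by a formula. For arbitrary $s$ we present a formula which is within a factor $2/(e\ln 2)<1.062$ of the sharp bound based on the $s+1$ moments of the first multivariate Bonferroni lower bound. Numerical examples are included.

**Key words:** discrete moment problem, Bonferroni inequalities, linear programming, computational complexity.

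## 1 Introduction

A bound based on moments of a discrete distribution can be given by an algorithm or by a formula. In the univariate case the sharp bounds of low order are given by short formulas. This paper asks whether such formulas can exist for several random variables.

Let $\xi_j$ designate the number of those events that occur among $A_{j1},\dots,A_{jn_j}$, $j=1,\dots,s$. We introduce the notations

$$P_+=P(\xi_1\ge1,\dots,\xi_s\ge1),\qquad S_\alpha=E\left[\binom{\xi_1}{\alpha_1}\cdots\binom{\xi_s}{\alpha_s}\right].$$

Suppose that $S_\alpha$ is known for $\alpha$ in a finite set $\mathcal A$. The sharp lower bound for $P_+$ is the optimum value $V_{\min}$ of the problem

$$\begin{aligned}&\min\sum_{z_1,\dots,z_s\ge1}p_z\\ &\text{subject to}\quad \sum_z\binom{z_1}{\alpha_1}\cdots\binom{z_s}{\alpha_s}p_z=S_\alpha\ \ (\alpha\in\mathcal A),\qquad \sum_zp_z=1,\qquad p_z\ge0,\end{aligned}\tag{1.1}$$

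where $z_j\in\{0,\dots,n_j\}$.

Let $D(t)$, $t\ge1$, be the piecewise linear function that interpolates $1/t$ at the integers. For $s=1$, Dawson and Sankoff (1967) proved the sharp inequality

$$P_+\ge S_1D(1+2S_2/S_1).\tag{1.2}$$

Prékopa (1993) obtained multivariate bounds by multiplying univariate Lagrange polynomials. For upper bounds this gives, among others, the inequality of Galambos and Xu (1993),

$$P_+\le S_{11}-\frac2{n_2}S_{12}-\frac2{n_1}S_{21}+\frac4{n_1n_2}S_{22},$$

whose optimality is also studied by Seneta and Chen (1996). For lower bounds the factors may be negative, and Prékopa's inequality

$$P_+\ge E\left[\prod_{j=1}^s\frac{\xi_j(2i_j+1-\xi_j)}{i_j(i_j+1)}\right]\tag{1.3}$$

assumes that the integers $i_j$ satisfy $2i_j+1\ge n_j$. The same restriction appears in Chen and Seneta (1995). For fixed moments, it makes the bound tend to $0$ as the $n_j$ grow.

Further bivariate bounds are due to Mádi-Nagy and Prékopa (2015) and Ding and Seneta (2015). Galambos and Xu (1993) also give optimal linear lower bounds in $S_{11},S_{12},S_{21}$. These papers construct inequalities. Whether the sharp lower bound admits a formula at all seems not to have been asked.

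We obtain the following answers.

- For $S_{11},S_{12},S_{21}$ there is a formula, valid for all data and all $n_1,n_2$ (Section 3). In view of the work of Galambos and Xu, we claim no novelty for individual linear inequalities behind it.
- If $S_{22}$ is added, exact computation of $V_{\min}$ from binary data is NP-hard (Section 4). This is our main result. It also settles the complexity of the lower bound for $P_+$ in both of Prékopa's bivariate formulations, for all fixed moment orders.
- For arbitrary $s$, consider the $s+1$ moments in the first lower bound of Meyer (1969). A product formula is within $6.2\%$ of the sharp bound, whatever $s$ and the $n_j$ are. Exact computation is NP-hard if $s$ is part of the input (Section 5).

## 2 Transformation of the Problem

Assume that $S=S_{1\cdots1}$ is known and positive. To a feasible solution of (1.1) we assign the usual size-biased random vector $\eta$, defined by

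$$P(\eta=z)=z_1\cdots z_s\,p_z/S,\qquad 1\le z_j\le n_j.$$

Then we have

$$P_+=S\,E\left[\frac1{\eta_1\cdots\eta_s}\right],\qquad S_\alpha=S\,E\left[\prod_{j=1}^s\frac1{\alpha_j}\binom{\eta_j-1}{\alpha_j-1}\right]\quad\text{if all }\alpha_j\ge1.\tag{2.1}$$

**Lemma 2.1** *Suppose that (1.1) is feasible and all components of all $\alpha\in\mathcal A$ are positive. Then $V_{\min}/S$ is the minimum of $E[1/(\eta_1\cdots\eta_s)]$ over the integer random vectors with $1\le\eta_j\le n_j$ that satisfy the moment equations in (2.1).*

**Proof.** Every feasible solution gives such a vector. Conversely, a minimizing vector defines numbers $p_z\ge0$ for $z_1,\dots,z_s\ge1$. Their sum does not exceed the objective value of any feasible solution, hence it is at most $1$. We assign the remaining probability to the origin. □

For $J\subset\{1,\dots,s\}$, let $S(J)$ designate the moment with $\alpha_j=2$ for $j\in J$ and $\alpha_j=1$ otherwise. Knowing $S(J)$ is the same as knowing

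$$d_J=2^{|J|}S(J)/S=E\prod_{j\in J}(\eta_j-1).$$

In particular, $t_j=1+2S(\{j\})/S$ is the expectation of $\eta_j$.

By *rounding* a number we shall mean replacing it by a random variable that has this expectation and is concentrated on the neighboring integers.

## 3 Bounds Based on Three Bivariate Moments

In this section $s=2$, and the known moments are $S_{11}>0$, $S_{21}$, $S_{12}$. Thus $t_1=1+2S_{21}/S_{11}$ and $t_2=1+2S_{12}/S_{11}$.

**Theorem 3.1** *The following assertions hold.*

(a) *Let $k\ge1$ be an integer and $0<b\le 1/(k^2(k+1))$. Define*

$$\varphi(y)=\min_{x=1,\dots,n_1}\left(\frac1{xy}+bx\right),\qquad \Lambda(y)=\varphi(k)+(y-k)\big(\varphi(k+1)-\varphi(k)\big).$$

*Then $P_+\ge S_{11}(\Lambda(t_2)-bt_1)$.*

(b) *Number the sequences so that $t_1\ge t_2$, and let $k=\lfloor t_2\rfloor$, $\tau=t_2-k$. If $\tau=0$, then $V_{\min}=S_{11}D(t_1)/k$. Otherwise*

$$V_{\min}=S_{11}\min\left\{\frac{1-\tau}{k}D(u)+\frac{\tau}{k+1}D(v)\ :\ (1-\tau)u+\tau v=t_1,\ \ 1\le u,v\le n_1\right\}.\tag{3.1}$$

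(c) *Let $\rho=\sqrt{k/(k+1)}$ and $u^*=t_1/(1-\tau+\tau\rho)$. The minimum in (3.1) is attained at one of at most eleven points: either $u=n_1$, or $u$ is an integer with $|u-u^*|<3$, or $v$ is an integer with $|v-\rho u^*|<2$.*

**Proof of (a).** It suffices to show that $\varphi(y)\ge\Lambda(y)$ for all integers $y\ge1$, because then $1/(xy)\ge\Lambda(y)-bx$ and (2.1) applies.

Let $g(y)$ be the minimum of $1/(xy)+bx$ over real $x\in(0,n_1]$. Then $g$ is convex and $g\le\varphi$. We first show that

$$2\varphi(r)\le g(r-1)+g(r+1)\qquad\text{for }r\in\{k,k+1\},\ r\ge2.\tag{3.2}$$

The minimum $g(r)$ is attained at $x_r=\min(n_1,(br)^{-1/2})$. If $x_r=n_1$, then $\varphi(r)=g(r)$. Otherwise $i=\lfloor x_r\rfloor\ge k$, and

$$\frac{\varphi(r)}{g(r)}\le\min_{x\in\{i,i+1\}}\frac12\left(\frac x{x_r}+\frac{x_r}x\right)\le\frac{2i+1}{2\sqrt{i(i+1)}}\le1+\frac1{8k(k+1)}\le1+\frac3{8r^2}.$$

Let $a=1/(r\,x_r\,g(r))$. We have $1/2\le a<1$, and $a=1/2$ unless $x_r=n_1$. By the weighted arithmetic–geometric mean inequality, for $0<x\le n_1$,

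$$\frac1{xy}+bx=g(r)\left(a\frac{r x_r}{xy}+(1-a)\frac x{x_r}\right)\ge g(r)\left(\frac ry\right)^a\left(\frac{x_r}x\right)^{2a-1}\ge g(r)\left(\frac ry\right)^a.$$

The binomial series now gives

$$\frac{g(r-1)+g(r+1)}{g(r)}\ge\left(1-\frac1r\right)^{-a}+\left(1+\frac1r\right)^{-a}\ge2+\frac3{4r^2}.$$

This proves (3.2).

The convex function $g-\Lambda$ is nonpositive at $k$ and $k+1$. By (3.2) it is nonnegative at $k+2$ and, if $k\ge2$, at $k-1$. Hence $\varphi\ge g\ge\Lambda$ at all positive integers other than $k$ and $k+1$, where $\varphi=\Lambda$.

**Proof of (b).** Let $\tau>0$. Take $\eta_2=k$ with probability $1-\tau$ and $\eta_2=k+1$ otherwise. In these two cases obtain $\eta_1$ by rounding $u$ and $v$, respectively. By Lemma 2.1, $V_{\min}$ is at most the right-hand side of (3.1).

Let $(u,v)$ be optimal in (3.1). There is a multiplier $b$ such that $u$ minimizes $D(x)/k+bx$ and $v$ minimizes $D(x)/(k+1)+bx$ on $[1,n_1]$. We may assume $b>0$, since $b\le0$ forces $u=v=n_1$, and then every small positive number is also a multiplier.

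Comparing $u$ with $v$ in both minimizations and adding, we get $D(u)\le D(v)$. Hence $u\ge v$ and $u\ge t_1>k$. The left derivative of $D$ at $u$ is therefore at least $-1/(k(k+1))$, which implies $b\le1/(k^2(k+1))$. Now (a) applies, and $\Lambda(t_2)-bt_1$ equals the minimum in (3.1).

If $\tau=0$, the stated value is attained by rounding $t_1$. Its optimality follows from (a) with $b=-D'_-(t_1)/k$ if $t_1>k$, and from the convexity of $1/(xy)$ if $t_1=k$.

**Proof of (c).** The objective is piecewise linear on a segment, so we may choose an optimal point where $u$ or $v$ is an integer. Suppose that $u<n_1$. Then $v<n_1$ too, and by convexity $u$ and $v$ minimize the above functions on $[1,\infty)$.

With $x_0=(bk)^{-1/2}$, it follows that $|u-x_0|<1$ and $|v-\rho x_0|<1$. The constraint gives $|u^*-x_0|<1/\rho\le\sqrt2$, and the assertion follows. □

**Remark.** For $k=1$, $b=1/2$, assertion (a) is Meyer's inequality $P_+\ge S_{11}-S_{12}-S_{21}$.

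## 4 Bounds Based on Four or More Bivariate Moments

If $S_{22}$ is also known, then so is $N=E[\eta_1\eta_2]$, and Jensen's inequality gives $P_+\ge S_{11}/N$. For the four moments this is sharp if and only if $(t_1,t_2)$ lies in the convex hull of the grid points with $xy=N$. Thus the optimum depends on the divisors of $N$.

We use the following theorem of Manders and Adleman (1978).

*Given integers $0\le a<b$ and $c\ge0$ in binary, it is NP-complete to decide whether there is an integer $h$ such that*

$$h^2\equiv a\pmod b,\qquad 0\le h\le c.\tag{4.1}$$

A well-known consequence, obtained from the polynomial $(x^2-a-by)^2$, is that minimizing a quartic over the integer points of a polygon is NP-hard (see Del Pia et al. (2016)). That polynomial is not available to us, since the four moments determine only bilinear functions of $\eta$. We shall instead use an arc of the hyperbola $xy=N$ that is very close to a parabola.

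For a fixed set $\mathcal A$, the *lower bound problem* is the following. Given $n_1,n_2$ and rational numbers $S_\alpha$ ($\alpha\in\mathcal A$) and $V$, all in binary, decide whether (1.1) has a feasible solution with objective value at most $V$.

**Theorem 4.1** *Let $s=2$ and let $\mathcal A$ be a fixed finite set containing $\{1,2\}^2$. Then the following assertions hold.*

(a) *The lower bound problem is NP-complete.*

(b) *If $\mathcal A\subset\{0,1,2\}^2$, it remains NP-hard when restricted to inputs for which (1.1) is feasible.*

(c) *Given $n_1,n_2$ and four rational coefficients in binary, it is coNP-complete to decide whether*

$$P_+\ge c_{11}S_{11}+c_{12}S_{12}+c_{21}S_{21}+c_{22}S_{22}$$

*holds for all event sequences of lengths $n_1,n_2$.*

The next lemma allows us to prescribe moments without knowing a solution of (4.1).

**Lemma 4.2** *Fix $K\ge1$. From $b$ and $c$ one can compute in polynomial time an integer $H\ge b+c$ and rational numbers $M_1=c^2+\frac12,M_2,\dots,M_K$ with the following property. For every integer $h_0\in[0,c]$ there is a symmetric integer random variable $h$ such that*

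$$|h|\le H,\qquad h\equiv\pm h_0\pmod b,\qquad E[h^{2k}]=M_k\quad(k=1,\dots,K).$$

**Proof.** Let $\omega=1/(2\sum_{i=1}^Ki^2)$ and $L=Cb(b+c)^{2K}$, where $C$ is a large integer depending only on $K$. Put $H=KL+c$ and

$$M_k=\omega L^{2k-2}\sum_{i=1}^Ki^{2k}\qquad(k\ge2).$$

Choose $h_1\equiv h_0\pmod b$ with $c<h_1\le b+c$. There is a distribution $\nu$ on $\{h_0,h_1\}$ with second moment $c^2$. Its moment $\nu_k$ of order $2k$ is at most $(b+c)^{2k}$.

Give the point $iL+h_0$ the probability $\omega\theta_i/L^2$, $i=1,\dots,K$, and distribute the remaining probability according to $\nu$. The moment conditions become

$$\sum_{i=1}^K\theta_i\left[\left(i+\frac{h_0}L\right)^{2k}-\frac{\nu_k}{L^{2k}}\right]=\sum_{i=1}^Ki^{2k}-\delta_k,\qquad k=1,\dots,K,$$

where $\delta_1=0$ and $\delta_k=\nu_k/(\omega L^{2k-2})$ for $k\ge2$.

Uniformly in $b,c,h_0$, these coefficients and right-hand sides differ by $O(1/C)$ from those of the nonsingular system $\sum_i\theta_ii^{2k}=\sum_ii^{2k}$. For large $C$ we therefore have $0<\theta_i<2$, and we obtain a probability distribution. Finally, attach an independent random sign. □

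**Proof of Theorem 4.1.** A basic solution of (1.1) has at most $|\mathcal A|+1$ positive components and polynomial size. Hence the lower bound problem is in NP. We reduce (4.1) to it.

*Step 1. The data.* Let $d$ be the largest component occurring in $\mathcal A$. Apply Lemma 4.2 with $K=2d$, and define

$$w=H^3,\qquad X=32b(c^2+2)w,\qquad N=\frac{X^3-aX}b,\qquad n_1=n_2=n=2X^2.$$

In the $(x,y)$ plane we introduce the affine coordinates

$$h=x-X,\qquad q=by-X^2+Xh+a.$$

Since $b$ divides $X$, we have $q\equiv a\pmod b$ at all integer points. Direct calculation gives

$$b(xy-N)=qx-Xh^2-ah=X(q-h^2)+h(q-a).\tag{4.2}$$

Consider the arc $q=h^2$, $|h|\le H$, that is,

$$x=X+h,\qquad y=\frac{X^2-Xh+h^2-a}b.\tag{4.3}$$

It lies in $[1,n]^2$, and along it we have

$$xy-N=\frac{h^3-ah}b,\qquad |xy-N|\le w.\tag{4.4}$$

For $\alpha\in\mathcal A$ with positive components, substitute (4.3) for $\eta$ in the moment equation of (2.1). This gives a polynomial in $h$ of degree less than $3d$. We define $S_\alpha/S$ by replacing $h^{2k}$ by $M_k$ and the odd powers by $0$. Since $\mathcal A\supset\{1,2\}^2$, the vector $\eta=(x,y)$ of every feasible solution satisfies

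$$E[xy]=N,\qquad E[q]=c^2+\tfrac12.\tag{4.5}$$

Any marginal moments $S_{\beta0},S_{0\beta}$, $\beta\ge1$, are defined as those of the distribution with probability $1/(4d)$ at each of the points $(i,0),(0,i)$, $i=1,\dots,d$, and $1/2$ at the origin. We put $S=1/(C'n^d)$, where $C'$ is a large integer depending only on $d$.

With this choice every $\eta$ with the prescribed moments comes from a feasible solution. Indeed, the corresponding $p_z$ with $z_1,z_2\ge1$ contribute at most $1/C'$ to the total mass and to each marginal moment of order at most $d$. The matrix $\left(\binom i\beta\right)_{1\le i,\beta\le d}$ is nonsingular. So these contributions can be compensated by changes of size $O(1/C')$ in the above $2d+1$ probabilities, which remain positive.

By (2.1) and (4.5), the objective value satisfies

$$\frac{N^2}SP_+-N=E\left[\frac{(xy-N)^2}{xy}\right].\tag{4.6}$$

Finally, let

$$\epsilon=\frac{w^2}{N-w},\qquad \lambda=\frac{4w^2}{N+2w},\qquad V=\frac{S(N+\epsilon)}{N^2}.$$

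Since $N>4w$, we have $\epsilon<\lambda/2$. All data are computable in polynomial time.

*Step 2. Suppose that (4.1) has a solution $h_0$.* Substitute the random variable of Lemma 4.2 in (4.3). We obtain an integer random vector with the prescribed moments. By (4.4), the right-hand side of (4.6) is at most $\epsilon$. Hence there is a feasible solution with $P_+\le V$.

*Step 3. Suppose that (4.1) has no solution.* We show that for all integers $x,y\ge1$,

$$|xy-N|\ge2w\,(c^2+1-q).\tag{4.7}$$

This is trivial for $q>c^2$. For $q\le c^2$ we have $c^2+1-q\le(c^2+2)\max(1,-q)$, so it suffices to prove that

$$b\,|xy-N|\ge\frac X{16}\max(1,-q).\tag{4.8}$$

First let $0\le q\le c^2$. The integer $r=q-h^2$ is not $0$, since otherwise $|h|$ would solve (4.1). From $h^2\le c^2+|r|$ we get $|h|\le(c+1)|r|$, and therefore

$$|h(q-a)|\le(c+1)\,b\,(c^2+2)\,|r|\le X|r|/2.$$

By (4.2), $b|xy-N|\ge X/2$.

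Now let $q\le-1$. Since $X\ge2a$ and $h$ is an integer, (4.2) gives

$$b(N-xy)\ge|q|x+Xh^2/2.$$

If $x\ge X/2$, this is at least $X|q|/2$. If $x<X/2$, it is at least $X^3/8$, while $|q|<X^2-Xh<2X^2$. Thus (4.8) holds in all cases.

For $q\le c^2$, inequality (4.7) gives $|xy-N|\ge2w$, and hence

$$\frac{|xy-N|}{xy}\ge\frac{|xy-N|}{N+|xy-N|}\ge\frac{2w}{N+2w}.$$

Multiplying by (4.7), we obtain

$$\frac{(xy-N)^2}{xy}\ge\lambda\,(c^2+1-q),\tag{4.9}$$

which trivially holds for $q>c^2$ too. By (4.5), the right-hand side of (4.6) is at least $\lambda/2>\epsilon$. So every feasible solution has $P_+>V$. This proves (a).

*Step 4. Proof of (b).* Only the moments of $h$ of order at most $3$ enter the data. Take $h=\pm\sqrt{M_1}$ in (4.3), with equal probabilities, and then round the two coordinates independently. The expectations of $x$, $y$ and $xy$ have the prescribed values. By Step 1, problem (1.1) is feasible whether or not (4.1) has a solution.

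*Step 5. Proof of (c).* A linear inequality holds for all distributions if and only if it holds at every grid point, so the problem is in coNP. Inequality (4.9) is the same as

$$1\ge\frac{xy\,\big(2N-xy+\lambda(c^2+1-q)\big)}{N^2}.$$

The right-hand side is a linear combination of the four functions $\binom x{\alpha_1}\binom y{\alpha_2}$, $\alpha\in\{1,2\}^2$, and vanishes on the axes. If (4.1) has no solution, the resulting bound is valid by Step 3. If $h_0$ is a solution, then (4.9) fails at the corresponding point of (4.3): its left-hand side is at most $\epsilon$ and its right-hand side is at least $\lambda$. □

Prékopa (1993) considers two types of moment information: all orders with $\alpha_j\le m_j$, and all orders with total at most $m$. In both of them the dividing line is the presence of $S_{22}$.

**Theorem 4.3** *Let $s=2$ and let $\mathcal A$ be a fixed set of one of these two types. The lower bound problem is NP-complete if $(2,2)\in\mathcal A$, and is solvable in polynomial time otherwise.*

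**Proof.** The first assertion is contained in Theorem 4.1.

For the second, let $a_z$ be the columns of (1.1) and $f_z\in\{0,1\}$ the objective coefficients. We may assume $V\le1$. The problem is then a membership problem for the convex hull of the points $(a_z,f_z)$ and $(a_z,1)$. For rational polytopes with vertices of polynomial size, polynomial-time linear optimization implies polynomial-time separation (Grötschel, Lovász and Schrijver (1988), Chapter 6).

Here linear optimization means minimizing a polynomial over the integer points of the two axes and of $[1,n_1]\times[1,n_2]$. Univariate problems are solved by isolating the roots of the derivative. If $m_1\le1$ or $m_2\le1$, the polynomial is affine in one variable, and the rectangle reduces to two univariate problems. If $m\le3$, we use the theorem of Del Pia et al. (2016): a polynomial of degree at most three can be minimized over the integer points of a rational polygon in polynomial time. □

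**Remark.** A fixed formula built from arithmetic operations, integer parts and comparisons can be evaluated in polynomial time. Theorem 4.1 therefore excludes such a formula for the four-moment bound, unless P = NP. The theorem concerns exact values and binary data. It does not exclude good approximations, and (1.1) can be solved in time polynomial in $n_1n_2$ and the length of the data.

## 5 Multivariate Dawson–Sankoff Inequalities

Now let $s$ be arbitrary. Unless stated otherwise, the known moments are $S>0$ and $S(\{j\})$, $j=1,\dots,s$. Meyer's inequality for them is $P_+\ge S-\sum_jS(\{j\})$.

For $t=i+\tau$, where $i\ge1$ is an integer and $0\le\tau\le1$, define

$$G(t)=i^{1-\tau}(i+1)^\tau.$$

In (1.2), $S_1$ is divided by a weighted harmonic mean of $i$ and $i+1$. The product of such bounds is not valid, as Example 2 will show. It becomes valid if the geometric mean is used instead.

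**Theorem 5.1** *Let $\Gamma=G(t_1)\cdots G(t_s)$ and $\gamma=2/(e\ln2)=1.0614\ldots$ Then the following assertions hold.*

(a) *For all $s$ and all $n_1,\dots,n_s$ we have*

$$S/\Gamma\le V_{\min}\le\gamma\,S/\Gamma.\tag{5.1}$$

*The constant $\gamma$ cannot be decreased.*

(b) *Let $D_s$ be the piecewise linear function that interpolates $G(T/s)^{-s}$ at the integers $T\ge s$. Then $P_+\ge S\,D_s(t_1+\dots+t_s)$. This is sharp if all $t_j$ lie in one interval $[i,i+1]$, $i$ integer.*

(c) *Suppose that all $2^s$ moments $S(J)$ are known, and that $d_J\ge\prod_{j\in J}d_{\{j\}}$ for every $J$, as is the case for the moments of independent sequences. Then the limit of the corresponding sharp bound, as $n_1=\dots=n_s\to\infty$, also satisfies (5.1).*

**Proof of (a).** Let $i_j=\lfloor t_j\rfloor$, $w_j=\ln(1+1/i_j)$ and $\ell_j(z)=\ln i_j+(z-i_j)w_j$. Then $\ell_j(t_j)=\ln G(t_j)$, and $\ell_j(z)\ge\ln z$ for all positive integers $z$.

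Put $Y=\ln(\eta_1\cdots\eta_s/\Gamma)$ and $\psi(y)=e^{-y}-1+y\ge0$. Since $E[\ell_j(\eta_j)]=\ell_j(t_j)$, we have the identity

$$\Gamma\,E\left[\frac1{\eta_1\cdots\eta_s}\right]=1+E\Big[\psi(Y)+\sum_{j=1}^s\big(\ell_j(\eta_j)-\ln\eta_j\big)\Big].\tag{5.2}$$

This proves the first inequality.

For the second we use a weighted form of the dependent rounding of Ageev and Sviridenko (2004) and Srinivasan (2001). Start from $y=(t_1,\dots,t_s)$. While two components $y_j,y_k$ are nonintegers, move along one of the directions $\pm(e_j/w_j-e_k/w_k)$ until one of them becomes an integer. Here $e_j$ is the $j$th unit vector, and the sign is chosen at random so that the expected step is $0$.

Each step preserves $\prod_jG(y_j)=\Gamma$. When at most one noninteger component $i+\tau$ is left, round it. The resulting vector $\eta$ has expectation $(t_1,\dots,t_s)$. Conditionally on the state before the last rounding, the expectation of $\Gamma/(\eta_1\cdots\eta_s)$ is either $1$ or

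$$(1-\tau)r^\tau+\tau r^{\tau-1},\qquad r=1+1/i\le2.$$

This expression is nondecreasing in $r\ge1$. Hence it is at most $(1-\tau/2)2^\tau$, whose maximum is $\gamma$, attained at $\tau=2-1/\ln2$. Lemma 2.1 gives the second inequality. By (1.2), it is an equality for $s=1$, $t_1=3-1/\ln2$.

**Proof of (b).** The product of $s$ positive integers with sum $T$ is at most $G(T/s)^s$, with equality if they differ by at most $1$. Since $\ln G$ is concave, $D_s$ is convex, and Jensen's inequality gives the bound.

If all $t_j$ lie in $[i,i+1]$, the noninteger components have equal weights $w_j$. The above procedure then preserves $\sum_jy_j$ until the last rounding, so it gives equality.

**Proof of (c).** The sharp bound is nonincreasing in the common length $n$, and it is at least $S/\Gamma$.

The function $\prod_{j\in J}(y_j-1)$ is concave along every step of the procedure. Hence the vector $\eta$ constructed in (a) has moments $d'_J\le\prod_{j\in J}d_{\{j\}}\le d_J$. Fix $0<\varepsilon<1$, and for $J\ne\emptyset$ put

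$$r_J=d_J-(1-\varepsilon)d'_J,\qquad \varepsilon_J=\sum_{I\supseteq J}(-1)^{|I\setminus J|}\frac{r_I}{(n-1)^{|I|}}.$$

If $d_J>0$, then $r_J>0$ and $\varepsilon_J>0$ for large $n$. If $d_J=0$, then $d_I=0$ for all $I\supseteq J$, and $\varepsilon_J=0$. Moreover, $\sum_J\varepsilon_J\le\varepsilon$ for large $n$.

Take $\eta$ with probability $1-\varepsilon$. With probability $\varepsilon_J$ take the point whose components are $n$ on $J$ and $1$ elsewhere. Give the remaining probability to $(1,\dots,1)$. By inclusion–exclusion, this mixture has the moments $d_J$. Its objective value in Lemma 2.1 is at most $\gamma/\Gamma+\varepsilon$, and $\varepsilon$ was arbitrary. □

The next theorem shows that (5.1) cannot be replaced by an exact expression computable in polynomial time, unless P = NP.

**Theorem 5.2** *If $s$ is part of the input and the data are written in binary, then computing $V_{\min}$ from the above $s+1$ moments is NP-hard.*

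**Proof.** Given positive integers $a_1,\dots,a_s$, it is NP-complete to decide whether $\sum_j\pm a_j=0$ for some choice of signs (Karp (1972)). Let

$$A=\sum_ja_j,\qquad M=2A^2\prod_ja_j,\qquad i_j=M/a_j,$$

and choose $S=1$, $t_j=i_j+\frac12$, $n_j=i_j+1$. We use (5.2). At a vertex of the cube $\prod_j[i_j,i_j+1]$ we have $Y=\frac12\sum_j\pm w_j$. This differs from $\sum_j\pm a_j/(2M)$ by at most $A^2/(4M^2)\le1/(8M)$.

If suitable signs exist, take the two corresponding opposite vertices with equal probabilities. This gives

$$\Gamma V_{\min}\le\cosh\frac1{8M}\le1+\frac1{64M^2}.$$

Otherwise $|Y|\ge3/(8M)$ at every vertex. Since $\psi(y)\ge y^2/3$ for $|y|\le1$, we have $\psi(Y)\ge3/(64M^2)$ there. At every other point some $\eta_j\le i_j-1$, and then

$$\ell_j(\eta_j)-\ln\eta_j\ge-\ln(1-1/i_j^2)\ge1/M^2.$$

Thus $\Gamma V_{\min}\ge1+3/(64M^2)$. Since $\Gamma^2$ is an integer of polynomial size, the value of $V_{\min}$ distinguishes the two cases. □

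## 6 Numerical Examples

**Example 1.** Prékopa (1993) considers the uniform distribution on $\{0,\dots,9\}^2$, for which $S_{11}=20.25$ and $S_{12}=S_{21}=54$. Meyer's inequality gives $-87.75$.

Here $t_1=t_2=19/3$, and (5.1) gives $P_+\ge0.5075$. By Theorem 3.1 or Theorem 5.1(b), the sharp bound from these three moments is $57/112\approx0.5089$.

**Example 2.** Let $n_1=n_2=100$, $S_{11}=1$, $S_{21}=3/2$, $S_{12}=1/4$ and $S_{22}=3/8$. Then $t_1=4$, $t_2=3/2$ and $N=6$. We obtain the following lower bounds.

| Inequality | Number of moments | Value |
|---|---|---|
| Meyer | 3 | $-0.75$ |
| (1.3), with the best admissible $i_1=i_2=50$ | 4 | $0.0015$ |
| $S_{11}/N$ | 4 | $0.1667$ |
| (5.1) | 3 | $0.1768$ |
| (3.1) | 3 | $11/60\approx0.1833$ |

The last value belongs to the basis $\{(4,1),(5,1),(3,2)\}$, that is, to $k=1$, $b=1/20$ in Theorem 3.1(a). The corresponding inequality is

$$P_+\ge\tfrac25S_{11}-\tfrac1{10}S_{21}-\tfrac4{15}S_{12}.$$

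The distribution $p_{51}=1/10$, $p_{32}=1/12$, $p_{00}=49/60$ has the given $S_{11},S_{21},S_{12}$ and attains equality. The product of the univariate Dawson–Sankoff expressions, $S_{11}D(t_1)D(t_2)=0.1875$, is therefore not a valid bound.
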